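# The Round Complexity of Distributed Sparse Learning with Restricted Strongly Convex Quadratic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The DINPS method of Liu et al. (2019) fits a $k$-sparse vector in $\mathbb R^p$ to data held by $m$ machines with $n$ i.i.d. samples each. For quadratic losses with bounded Hessians and restricted strong convexity, it reaches the centralized accuracy in $O(\log m)$ iterations. We determine how far this can be improved when $k$ is large.

Every $R$-round protocol that sends at most about $k^2/(m^2n\,\mathrm{polylog}\,k)^{R+1}$ bits has worst-case error at least $(n\,\mathrm{polylog}\,k)^{-(R+1)/2}$. Local computation and the content of messages are unrestricted, and $R$ may grow with $m$. Two variants of DINPS give matching upper bounds. If $K\log(mp)\le n\le m$, $Kk\le p\le k^{3/2}$ and $k\ge m^{K\log m/\log n}$ for a large constant $K$, then the optimal number of rounds $R^*$ under a budget of $k^{1.9}$ bits satisfies $R^*+1=\Theta(\log m/\log n)$.

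The hard instances have constant restricted condition number and convex population risk. Their sample losses are strongly convex along sparse directions, but need not be convex on all of $\mathbb R^p$.

## 1 Introduction

Consider the cardinality-constrained problem

$$\min_{w\in\mathbb R^p}F(w)=\frac1m\sum_{j=1}^mF_j(w)\quad\text{s.t. }\|w\|_0\le k, \tag{1}$$

where $F_j$ is the average of $n$ i.i.d. losses stored on machine $j$. We ask how many rounds of communication are needed to estimate the sparse population minimizer as accurately as the solution of (1) does. For quadratic losses, one round is enough if Hessians can be transmitted. The question therefore concerns subquadratic communication.

### 1.1 Related work and motivation

**Newton-type methods.** In DANE (Shamir et al., 2014), each machine corrects its loss by the global gradient and minimizes the result. Wang et al. (2017) and Jordan et al. (2019) developed $\ell_1$-regularized versions that need logarithmically many rounds. Liu et al. (2019) introduced DINPS, which applies the idea to (1). Suppose the losses are quadratic, the sample Hessians have spectral norm at most $L$, and the restricted strong convexity constant is $\mu$. Their Corollary 1 then has contraction factor

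$$\theta=O\Big(\frac L\mu\sqrt{\frac{\log(mp)}n}\Big).$$

Thus a local sample size of order $(L/\mu)^2\log(mp)$ allows the centralized accuracy to be reached in $O(\log m)$ iterations from a local initializer.

**Lower bounds.** Arjevani & Shamir (2015) prove multi-round lower bounds under Hessian similarity. These require a span condition on the algorithm and, as the authors point out, do not cover randomly partitioned data. They also prove a one-round bound for arbitrary protocols with subquadratic communication, and ask for assumption-free bounds with several rounds.

For i.i.d. data, Braverman et al. (2016) prove lower bounds for sparse estimation by arbitrary interactive protocols. These give nothing beyond the centralized rate once every machine may send a full gradient.

**Motivation.** It is not evident that the number of rounds must grow with $m$. When Hessians are positive definite, suitably averaged local Newton steps become more accurate as machines are added (Dereziński & Mahoney, 2019). One might hope to debias the local solutions of DINPS in the same way and gain a power of $m$ in each round. We show that restricted strong convexity alone does not permit this.

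### 1.2 Overview of our approach and contribution

We work with quadratic losses and constant $L/\mu$.

* **A lower bound for arbitrary protocols.** Under the bit budget (4), the error after $R$ rounds is at least $(n\,\mathrm{polylog}\,k)^{-(R+1)/2}$ (Theorem 2). The gain per round does not improve with $m$. A similar bound holds for sparse regression with noisy covariates (Corollary 1).
* **Matching algorithms.** A DINPS iteration uses two exchanges, one of gradients and one of local solutions. We merge them and obtain error $O(\log(mp)/n)^{(R+1)/2}$ plus the statistical error. A second variant removes the logarithm from the contraction factor (Theorem 3). Both use exact local solves.
* **The round complexity.** In the range stated in the abstract, the answer has order $\log m/\log n$ (Corollary 2). For example, let $n\asymp\log(mp)$ and $p\asymp k\asymp m^{\log m}$. Then the $O(\log m)$ guarantee can be improved by a factor of order $\log\log m$, and by no more.

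The hard signal has $R+2$ sparse layers of geometrically decreasing size, placed alternately in the two halves of a Gaussian sensing matrix. To each layer we attach a test vector that correlates with the layer and lies in the kernel of its half.

The proof alternates two implications. If no machine can predict a test vector, the next round reveals little about the matrix in that direction. That direction then acts as Gaussian noise and hides the test vector of the next layer.

### 1.3 Notation and organization

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The minimum of $x^\top Hx$ over $s$-sparse unit vectors is $\rho_s^{\min}(H)$. Scalar functions act on vectors entrywise. A standard Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries.

**Organization.** Section 2 gives the model and the algorithms. Sections 3 and 4 state the lower and upper bounds. Section 5 discusses related techniques, and Section 6 concludes. All proofs are in the appendices.

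## 2 The Model and Two Variants of DINPS

Fix $L=18$ and $\mu=1/3$.

**Definition 1 (Loss class).** The class $\mathcal P$ consists of the distributions of a random quadratic $f$ on $\mathbb R^p$ such that:

1. $\|\nabla^2f\|\le L$ almost surely;
2. $\rho^{\min}_{3k}(\mathbb E\nabla^2f)\ge\mu$;
3. some $k$-sparse $\bar w$ with $\|\bar w\|\le1$ satisfies $\mathbb E\exp(t[\nabla f(\bar w)]_c)\le\exp(t^2/2k)$ for all $t\in\mathbb R$ and all coordinates $c$.

The vector $\bar w$ is the unique $k$-sparse minimizer of $\mathbb Ef$. With high probability, the error level $\sqrt k\|\nabla F(\bar w)\|_\infty/\mu$ targeted by DINPS is at most a constant times

$$\varepsilon_{\rm stat}:=\sqrt{\frac{\log p}{mn}}.$$

**Definition 2 (Protocol).** An $(R,B)$-protocol has $R$ rounds. In each round all machines broadcast simultaneously. A message is any measurable function of the sender's data, the messages of earlier rounds, and shared or private randomness. Message lengths are fixed in advance and total at most $B$ bits. At the end, machine 1 computes an output $\hat w$ from its data and the transcript. The output need not be sparse.

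Both algorithms use the local step of DINPS,

$$\mathrm{Solve}_j(u,g)\in\arg\min_{\|w\|_0\le k}\ F_j(w)+\langle g-\nabla F_j(u),w\rangle .$$

A minimization returns zero if no minimizer exists.

> **Algorithm 1 (one exchange per iteration).** Machine $j$ starts from a $k$-sparse minimizer $w_j^{(0)}$ of $F_j$. In round $t$ it broadcasts $w_j^{(t-1)}$ and $\nabla F_j(w_j^{(t-1)})$. Let $u$ and $g$ be the averages of the broadcast points and gradients. Machine $j$ sets $w_j^{(t)}=\mathrm{Solve}_j(u,g)$. The output is $w_1^{(R)}$.

> **Algorithm 2 (a fresh solver in each iteration).** Let $t_0=\lceil2+2\log m/\log n\rceil$. If $m<2t_0$, output a $k$-sparse minimizer of $F_1$. Otherwise let $\tilde F$ be the average of the $F_j$ with $j>t_0$, and set $w^{(0)}=0$. For $t=1,\dots,t_0$, the machines $j>t_0$ broadcast their gradients at $w^{(t-1)}$. Machine $t$ then broadcasts $w^{(t)}=\mathrm{Solve}_t(w^{(t-1)},\nabla\tilde F(w^{(t-1)}))$. The output is $w^{(t_0)}$.

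## 3 Lower Bounds

### 3.1 Preliminaries: recovery from noisy copies of a matrix

Let $d$ be large, $\ell=\log d$, $\gamma\ge1$ and $\alpha\in[\ell^{-2},1]$. Put

$$a=\gamma^{-1/2}\ell^{-9},\qquad\nu=(1-\alpha)\delta_0+\alpha\,\mathrm{Unif}[-1,1].$$

Draw layers $s_0,\dots,s_{R+1}\in\mathbb R^{2d}$ with i.i.d. entries of law $\nu$, and write $s$ for their collection. The signal is $w^*=(w_0^*,w_1^*)\in\mathbb R^{4d}$, where

$$w_0^*=\sum_{i\text{ even}}a^is_i,\qquad w_1^*=\sum_{i\text{ odd}}a^is_i.$$

In particular, $\|w^*\|_\infty\le2$.

Let $A,N_1,\dots,N_m$ be independent standard Gaussian $d\times4d$ matrices, independent of $s$. Machine $j$ receives

$$y=Aw^*\qquad\text{and}\qquad Y_j=\sqrt\gamma A+N_j. \tag{2}$$

Split $A=[A_0,A_1]$ into two $d\times2d$ blocks, and split $N_j$ and $Y_j$ in the same way. **Block indices are read modulo 2.** Thus $A_r$, $N_{j,r}$, $Y_{j,r}$ and $w_r^*$ refer to the block containing layer $r$.

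**Theorem 1.** *There is an absolute constant $K_0$ with the following property. Suppose that $d\ge K_0$, $R\ge0$ and*

$$B+d\le\frac{d^2}{(m^2\gamma\ell^{K_0})^{R+1}}. \tag{3}$$

*Then every $(R,B)$-protocol with inputs (2) satisfies*

$$\mathbb P\big(\|\hat w-w^*\|\le a^{R+1}\ell^{-8}\sqrt d\big)\le0.05 .$$

*Proof.* See Appendices B.1 and B.2. □

### 3.2 Results for quadratic losses

Two noisy copies of $A$ give an unbiased estimate of a least-squares loss. This turns (2) into an instance of (1).

**Theorem 2.** *There is an absolute constant $K_1$ with the following property. Suppose that $k\ge K_1$, $p\ge K_1k$, $R\ge0$ and*

$$B+k\le\frac{k^2}{(m^2n\log^{K_1}k)^{R+1}}. \tag{4}$$

*Then for every $(R,B)$-protocol there is a distribution in $\mathcal P$ under which, with probability at least $0.9$,*

$$\|\hat w-\bar w\|\ge(n\log^{K_1}k)^{-(R+1)/2}. \tag{5}$$

*Under this distribution, $\mathbb Ef$ is convex and every sample satisfies $\rho_{3k}^{\min}(\nabla^2f)\ge\mu$.*

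*Proof.* See Appendix B.3. □

These instances obey the spectral and restricted eigenvalue bounds used in Corollary 1 of Liu et al. (2019). When $p\asymp k$ and the denominator in (4) is $k^{o(1)}$, the theorem allows $p^{2-o(1)}$ bits. Messages almost as long as a Hessian then fail to beat (5).

**Remark 1.** The sample Hessians may be indefinite, but values and gradients at feasible points do not show this. For $k$-sparse $w$ and $w'$,

$$f(w')-f(w)-\langle\nabla f(w),w'-w\rangle\ge\frac{\mu}{2L^2}\|\nabla f(w')-\nabla f(w)\|^2 .$$

This inequality on a set is the condition for the values and gradients on that set to extend to a convex $(L^2/\mu)$-smooth function (Azagra et al., 2018). So (5) also holds for globally convex smooth losses that agree with our quadratics to first order at all $k$-sparse points. We make no claim for losses that are both convex and quadratic on all of $\mathbb R^p$.

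### 3.3 Implications for regression with noisy covariates

In the errors-in-variables model (see Loh & Wainwright, 2012), a sample is $(x+e,\ x^\top\bar w+e')$. Here $x\sim\mathcal N(0,\Sigma)$, $e\sim\mathcal N(0,I_p)$ and $e'\sim\mathcal N(0,1)$ are independent.

**Corollary 1.** *Consider this model with $\bar w$ $k$-sparse and $\|\bar w\|\le1$. Let $\Sigma$ be unknown and possibly singular, with $\|\Sigma\|\le16$ and $\rho_{3k}^{\min}(\Sigma)\ge1/2$. The lower bound of Theorem 2 holds for this class, under the same conditions on $k$ and $p$, with $n$ replaced by $1+n/k$ in (4) and (5).*

*Proof.* See Appendix B.4. □

For $n=O(k)$ and within this budget, each round therefore gains at most a polylogarithmic factor.

## 4 Matching Upper Bounds

**Theorem 3.** *There is an absolute constant $C$ such that the following holds on $\mathcal P$ whenever $p\ge2$ and $n\ge4C\log(mp)$. Messages have $O(p\log(mnp))$ bits, and each statement holds with probability at least $0.9$.*

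*(a) After $R$ rounds, Algorithm 1 has error at most*

$$\Big(\frac{C\log(mp)}n\Big)^{(R+1)/2}+C\varepsilon_{\rm stat}.$$

*(b) Algorithm 2 has error at most $C\varepsilon_{\rm stat}$ and uses $O(1+\log m/\log n)$ rounds.*

*Proof.* See Appendix C.1. □

The exponent $(R+1)/2$ in part (a) is the one in (5). Let $R^*$ be the least $R$ for which some $(R,k^{1.9})$-protocol has error at most $2C\varepsilon_{\rm stat}$, with probability at least $0.9$, on every distribution in $\mathcal P$.

**Corollary 2.** *Let $K$ be a sufficiently large absolute constant, and suppose that*

$$K\log(mp)\le n\le m,\qquad Kk\le p\le k^{3/2},\qquad k\ge m^{K\log m/\log n}.$$

*Then $R^*+1=\Theta(\log m/\log n)$. If also $\log n/\log\log p\to\infty$ and $\log m/\log n\to\infty$, then*

$$R^*=(1+o(1))\frac{\log m}{\log n}.$$

*Proof.* See Appendix C.2. □

The requirement on $k$ is polynomial in $m$ when $n=m^{\Omega(1)}$, and is at most quasi-polynomial in general.

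## 5 Other Related Work

**Limits on interaction.** Dagan & Feldman (2020) and Acharya et al. (2022) separate interactive from non-interactive learning when few bits are sent per sample. Celentano et al. (2020) bound the error of general first-order methods after a fixed number of iterations. Those methods access a random matrix through matrix-vector products. In (2), each machine may compute any function of its own noisy copy of the whole matrix.

**Sources of the techniques.** Our induction over rounds is in the spirit of pointer chasing (Nisan & Wigderson, 1993). Geometrically scaled sparse layers appear in the lower bounds of Do Ba et al. (2010). Bounding the trace of the Fisher information by the transcript length, as in Lemma 2(b), follows Barnes et al. (2020).

Lemma 1 combines integration by parts (Stein, 1981) with polynomial approximation, as in moment-matching arguments (Cai & Low, 2011). Lemma 3 is a leave-one-out calculation of the kind used by El Karoui et al. (2013). Using an independent Hessian estimate in each iteration, as Algorithm 2 does, is familiar from Pilanci & Wainwright (2016).

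## 6 Conclusion

For quadratic losses under restricted strong convexity, and within the budget (4), the best contraction per round is $n^{-1/2}$ up to logarithmic factors. In the range of Corollary 2, this determines the order of the round complexity.

Two questions remain open here. One is whether a similar bound holds when all sample Hessians are positive semidefinite, as in ordinary least squares. The other is whether $k$ can be polynomial in $m$ when the number of rounds grows.

## A Auxiliary Lemmas

Through Appendix B.2 we assume the hypotheses of Theorem 1. By conditioning on the protocol's randomness, we take the protocol to be deterministic.

Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean $|X|\le\ell^{O(1)}Y$, with an absolute exponent that does not depend on $K_0$. An event is *overwhelming* if it fails with probability $e^{-\Omega(\ell^2)}$. An intersection of polynomially many such events is overwhelming. Condition (3) gives

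$$m,\gamma\le d,\qquad R+1\le\ell,\qquad a^{2(R+1)}d\ge\ell^{K_0-18}. \tag{6}$$

For $d'\ge d$, the singular values of a standard Gaussian $d\times d'$ matrix lie within $\sqrt d+t$ of $\sqrt{d'}$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012). We use this repeatedly.

### A.1 An approximate score for the sparse prior

The prior $\nu$ has an atom, so it has no score function. The following function is a substitute.

**Lemma 1.** *There is $\psi:[-1,1]\to\mathbb R$ with $|\psi|\le\Psi:=\ell^7$ and $\int x\psi\,d\nu=1$ that has the following property. Let $|h|,|\beta|\le1$, and let $X$ have law $\pi(dx)\propto e^{hx-\beta x^2/2}\nu(dx)$. Let $M$ take finitely many values, with $\mathbb P(M=\tau\mid X=x)=\Lambda_\tau(x)$. Assume that each $\Lambda_\tau$ is either identically zero, or positive and $C^1$ on $[-1,1]$. Then*

$$\mathbb E\Big[\big(\mathbb E[\psi(X)-h+\beta X\mid M]\big)^2\Big]\lesssim d^{-2}+\mathbb E\Big[\big((\log\Lambda_M)'(X)\big)^2\Big].$$

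*Proof.* Let $q=\lceil3\ell\rceil$, and let $P_i$ be the Legendre polynomials. Set $\psi(0)=0$ and

$$\psi(x)=\alpha^{-1}\sum_{i=0}^q(2i+1)P_i(x)\int P_i'\,d\nu\qquad(x\ne0).$$

By orthogonality, $\int\psi P\,d\nu=\int P'\,d\nu$ for every polynomial $P$ of degree at most $q$. Taking $P(x)=x$ gives $\int x\psi\,d\nu=1$. Since $|P_i|\le1$ and $|P_i'|\le i^2$ on $[-1,1]$, we have $|\psi|\le(q+1)^4/\alpha\le\Psi$.

Let $\varphi(x)=e^{hx-\beta x^2/2}$ and $\chi(x)=\psi(x)-h+\beta x$, so that $\chi\varphi=\psi\varphi-\varphi'$. On the complex disc of radius 4 we have $|\varphi|\le e^{12}$. By Cauchy's estimates, the degree-$q$ Taylor remainder of $\varphi$ and its derivative are $O(2^{-q})=O(d^{-2})$ on $[-1,1]$. Also $e^{-2}\le\varphi\le e$ on that interval. Therefore

$$\Big|\int\chi\,d\pi\Big|\le\frac1d,\qquad\pi(dx)\ge\frac{\alpha}{2e^3}\,dx.$$

Fix a nonzero $\Lambda=\Lambda_\tau$. Put $\bar\Lambda=\int\Lambda\,d\pi$ and $\Delta=\max\sqrt\Lambda-\min\sqrt\Lambda$. We have $0\le\Lambda-\min\Lambda\le2\Delta\sqrt\Lambda$ and $|\chi|\le2\Psi$. Hence

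$$\Big|\int\chi\Lambda\,d\pi\Big|\le\bar\Lambda/d+4\Psi\Delta\sqrt{\bar\Lambda}.$$

The contribution of $\tau$ to the left side of the lemma is $(\int\chi\Lambda\,d\pi)^2/\bar\Lambda$, which is at most $2\bar\Lambda/d^2+32\Psi^2\Delta^2$. By Cauchy–Schwarz,

$$\Delta^2\le\frac12\int_{-1}^1\Lambda\,((\log\Lambda)')^2dx\le\frac{e^3}\alpha\int\Lambda\,((\log\Lambda)')^2d\pi .$$

Summing over $\tau$ proves the lemma. □

Let $\Pi_r$ be the orthogonal projection onto $\ker A_r$. The *test vector* of layer $r$ is

$$v_r=\Pi_r\psi(s_r).$$

It satisfies $\|v_r\|\le\Psi\sqrt{2d}$.

### A.2 The information in a transcript

Let $M^r$ be the transcript of the first $r$ rounds. Let $E_j(y,\tau)$ be the set of values of $Y_j$ for which machine $j$ sends its messages in $\tau$ when shown the corresponding earlier rounds of $\tau$. Then

$$\{M^r=\tau\}=\bigcap_j\{Y_j\in E_j(y,\tau)\}. \tag{7}$$

Given $(A,s)$ and $M^r=\tau$, the matrices $Y_j$ are therefore independent. Each has its Gaussian law conditioned on $E_j(y,\tau)$. Define

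$$S_j^r=\mathbb E[N_{j,r}\mid A,s,M^r],\qquad\tilde S_j^r=\mathbb E[N_{j,r}\mid A,s,M^r,Y_{j,r-1}],$$

$$I_r=\frac1d\max_j\mathbb E\|S_j^rv_r\|^2 .$$

Here $Y_{j,r-1}$ is the other block of $Y_j$. Note that $S_j^0=0$ and $I_0=0$.

**Lemma 2.** *For $1\le r\le R$:*

*(a) $\tilde S_j^r$ is a function of $(A_r,y,Y_j,M^{r-1})$.*

*(b) $\mathbb E\|S_j^r\|_F^2\le\mathbb E\|\tilde S_j^r\|_F^2\le2B$.*

*(c) $\mathbb E\|S_j^r\|^4=O(d^2)$ and $\mathbb E\big[\|\tilde S_j^r\|^2\mathbf 1\{\|\tilde S_j^r\|>4\sqrt d\}\big]\le1$.*

*Proof.* (a) The set $E_j(y,M^r)$ depends only on $y$, on $M^{r-1}$, and on machine $j$'s own message in round $r$. It is therefore determined by $(y,Y_j,M^{r-1})$. Under the conditioning that defines $\tilde S_j^r$, the block $Y_{j,r}$ has law $\mathcal N(\sqrt\gamma A_r,I)$ conditioned on the section of this set at $Y_{j,r-1}$. This law involves $(A,s)$ only through $A_r$ and $y$.

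(b) Let $N$ be standard Gaussian and let $E$ be an event of positive probability. Jensen's inequality gives $\exp\langle t,\mathbb E[N\mid E]\rangle\le e^{\|t\|_F^2/2}/\mathbb P(E)$. Taking $t=\mathbb E[N\mid E]$ yields

$$\|\mathbb E[N\mid E]\|_F^2\le2\log(1/\mathbb P(E)).$$

Apply this conditionally on $(A,s,Y_{j,r-1})$, which is independent of $N_{j,r}$. Then average over the at most $2^B$ transcripts. This bounds $\tilde S_j^r$, and Jensen's inequality bounds $S_j^r$.

(c) Apply Jensen's inequality to the convex functions $\|\cdot\|^4$ and $(\|\cdot\|-3\sqrt d)_+^2$. For $x>4\sqrt d$ we have $x^2\le16(x-3\sqrt d)^2$. Finally, $\mathbb E(\|N_{j,r}\|-3\sqrt d)_+^2$ is exponentially small in $d$. □

### A.3 Leaving out one direction

Fix $0\le r\le R$ and a machine $j$. Abbreviate

$$G=A_r,\quad N=N_{j,r},\quad u=\psi(s_r),\quad v=v_r,\quad w=w_r^*.$$

Let $g_1,\dots,g_{2d}$ be the columns of $A_{r+1}$. Let $v^c$ be the orthogonal projection of $u$ onto $\{x:Gx\in\operatorname{span}(g_c)\}$. Define

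$$b_c=\langle v^c,w\rangle,\qquad t_c=\frac{a^{r+1}}{b_c}\,g_c^\top(G-\sqrt\gamma N)v^c,$$

with $t_c=0$ if $b_c=0$.

**Lemma 3.** *The following hold on an overwhelming event.*

*(a) $\langle v_i,w_i^*\rangle\ge\frac34a^id$ for $0\le i\le R+1$.*

*(b) $\|A_{r+1}\|\le3\sqrt d$. For every $c$, $\|g_c\|^2\le2d$, $\|v^c-v\|\lesssim1$ and $b_c\ge a^rd/2$.*

*(c) The vector $t=(t_c)_c$ satisfies $\|\Pi_{r+1}t\|\lesssim1$.*

*Proof.* All estimates below hold on overwhelming events.

(a) The inner product $\langle\psi(s_i),w_i^*\rangle$ is a sum of $2d$ independent terms bounded by $2\Psi$. Each has mean $a^i$, because the other layers are centered and independent of $s_i$. By Hoeffding's inequality, the sum is $2a^id+\tilde O(\sqrt d)$.

The projection $\Pi_i$ is uniformly random of rank $d$ and independent of $s$. For a fixed unit vector $x$, chi-square concentration gives $\|\Pi_ix\|^2=\frac12+\tilde O(d^{-1/2})$. By polarization, $\langle v_i,w_i^*\rangle=a^id+\tilde O(\sqrt d)$. The claim follows from (6) when $K_0$ is large.

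(b) The singular values of both blocks lie in $[\sqrt d/3,3\sqrt d]$. Put $Q=(GG^\top)^{-1}$. Then $\|Q\|\le9/d$, $\operatorname{tr}Q\asymp1$, and $\|QGu\|+\|QGw\|\lesssim1$.

The vector $g=g_c$ is independent of $(G,N,s)$. Concentration of Gaussian linear and quadratic forms gives

$$\frac{\|g\|^2}{d}=1+\tilde O(d^{-1/2}),\qquad\frac{g^\top Qg}{\operatorname{tr}Q}=1+\tilde O(d^{-1/2}),\qquad|g^\top QGu|+|g^\top QGw|\lesssim1.$$

The subspace defining $v^c$ is the orthogonal sum of $\ker G$ and $\operatorname{span}(G^\top Qg)$. Hence

$$v^c=v+\kappa\,G^\top Qg,\qquad\kappa=\frac{g^\top QGu}{g^\top Qg}=\tilde O(1).$$

Since $\|G^\top Qg\|^2=g^\top Qg$, we get $\|v^c-v\|\lesssim1$. We also get $b_c=\langle v,w\rangle+\tilde O(1)$. By (a) and (6), it follows that $b_c\ge a^rd/2$ and

$$b_c=\langle v,w\rangle\big(1+\tilde O(d^{-1/2})\big).$$

(c) Since $Gv^c=\kappa g$,

$$g^\top Gv^c=\kappa\|g\|^2=\frac d{\operatorname{tr}Q}\,g^\top QGu+\tilde O(\sqrt d).$$

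Since $N$ is independent of $(g,v,v^c)$,

$$g^\top Nv^c=g^\top Nv+\tilde O(\sqrt d).$$

Both main terms are $\tilde O(d)$. Moreover $a^{r+1}/b_c\le2a/d$ and $a\sqrt\gamma\le1$. Therefore

$$t_c=\langle g_c,\omega\rangle+\tilde O(d^{-1/2}),\qquad\omega=\frac{a^{r+1}}{\langle v,w\rangle}\Big(\frac d{\operatorname{tr}Q}QGu-\sqrt\gamma Nv\Big).$$

The vector $\omega$ does not depend on $c$, so $\|t-A_{r+1}^\top\omega\|\lesssim1$. The claim follows because $\Pi_{r+1}A_{r+1}^\top=0$. □

## B Proofs for Section 3

### B.1 The next test vector cannot be predicted

**Lemma 4.** *Let $0\le r\le R$. Let $T$ be a matrix with $2d$ columns and $\|T\|\le1$ that is a function of $(A_{r+1},y,Y_j,M^r)$. Then*

$$\mathbb E\|Tv_{r+1}\|^2\lesssim\mathbb E\|T\|_F^2+m^2(1+B/d+I_r).$$

*Proof.* Use the notation of Appendix A.3, and put $x=s_{r+1}$.

**Step 1: a change of $x_c$ that machine $j$ cannot see.** Fix $c$, and put $\hat g=g_c/\|g_c\|$. The vector $v^c$ depends on $G$ only through $(I-\hat g\hat g^\top)G$. Neither $v^c$ nor $w$ involves $x$. On the event

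$$\Omega_c^0=\{\|g_c\|^2\le2d,\ b_c\ge a^rd/2\},$$

define

$$Z=\frac{\hat g\,(v^c)^\top}{\|v^c\|},\qquad\lambda=\frac{a^{r+1}\|g_c\|\|v^c\|}{b_c}\le4a\Psi=\frac4{\sqrt\gamma\,\ell^2}.$$

Off this event, set $Z=0$ and $\lambda=0$. Write

$$\xi=\langle G,Z\rangle,\quad\zeta=\langle N,Z\rangle,\quad G^\circ=G-\xi Z,\quad N^\circ=N-\zeta Z.$$

Condition on $A_{r+1}$, $N_{j,r+1}$, $G^\circ$, $N^\circ$, and all entries of $s$ except $x_c$. These variables determine $(I-\hat g\hat g^\top)G$, and hence $\Omega_c^0$, $Z$ and $\lambda$. Given $\hat g$, the row $\hat g^\top G$ is independent of $(I-\hat g\hat g^\top)G$. On $\Omega_c^0$, the variables $x_c,\xi,\zeta$ are therefore conditionally independent, with laws $\nu$, $\mathcal N(0,1)$ and $\mathcal N(0,1)$.

Let $\mathcal H_c$ be the $\sigma$-field generated by the conditioned variables together with

$$z=\xi+\lambda x_c,\qquad z'=\zeta-\sqrt\gamma\lambda x_c .$$

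On $\Omega_c^0$, the part of $y$ that involves $(\xi,x_c)$ equals $z\,b_c\hat g/\|v^c\|$. The part of $Y_{j,r}$ that involves $(\xi,\zeta)$ equals $(\sqrt\gamma z+z')Z$. So $y$ and $Y_j$ are $\mathcal H_c$-measurable on $\Omega_c^0$.

On that event, the law of $x_c$ given $\mathcal H_c$ has $\nu$-density proportional to

$$\exp\Big(-\tfrac12(z-\lambda x_c)^2-\tfrac12(z'+\sqrt\gamma\lambda x_c)^2\Big)\ \propto\ e^{hx_c-\beta x_c^2/2},$$

where $h=\lambda(z-\sqrt\gamma z')$ and $\beta=\lambda^2(1+\gamma)\le32\ell^{-4}$. Moreover,

$$h-\beta x_c=\lambda(\xi-\sqrt\gamma\zeta)=t_c. \tag{8}$$

Let $\Omega_c=\Omega_c^0\cap\{|h|\le1\}$, an event in $\mathcal H_c$. By (8), $|h|\le1$ whenever $|\xi|,|\zeta|\le\ell$. Together with Lemma 3, this shows that $\Omega_c$ is overwhelming.

**Step 2: the effect of the transcript.** Given $\mathcal H_c$ and on $\Omega_c$, varying $x_c$ leaves $y$, $Y_j$ and $A_{r+1}$ fixed. It moves $G=G^\circ+(z-\lambda x_c)Z$ along a line. By (7), the likelihood of $M^r=\tau$ is

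$$\Lambda_\tau(x_c)=\mathbf 1\{Y_j\in E_j(y,\tau)\}\prod_{i\ne j}\mathbb P_{N_i}\big(\sqrt\gamma A+N_i\in E_i(y,\tau)\big).$$

This function is either identically zero, or positive and smooth. Differentiating the Gaussian densities gives

$$D_c:=(\log\Lambda_{M^r})'(x_c)=-\sqrt\gamma\lambda\sum_{i\ne j}\langle S_i^r,Z\rangle=-\frac{\sqrt\gamma a^{r+1}}{b_c}\sum_{i\ne j}g_c^\top S_i^rv^c .$$

Since $2a\sqrt\gamma\le1$, on $\Omega_c$ we have

$$D_c^2\le\frac m{d^2}\sum_i(g_c^\top S_i^rv^c)^2 .$$

On the event of Lemma 3, every $d\times2d$ matrix $S$ satisfies

$$\sum_c(g_c^\top Sv^c)^2\le2\|A_{r+1}^\top Sv\|^2+2\|S^\top A_{r+1}\|_F^2\max_c\|v^c-v\|^2\lesssim d\|Sv\|^2+d\|S\|_F^2 .$$

Off that event we use $\sum_c\mathbf 1_{\Omega_c}(g_c^\top Sv^c)^2\le8d^3\Psi^2\|S\|^2$. By Lemma 2(c) and Cauchy–Schwarz, this case contributes $o(1)$ to the expectation for $S=S_i^r$. Lemma 2(b) now gives

$$\sum_c\mathbb E[D_c^2\mathbf 1_{\Omega_c}]\lesssim m^2(1+B/d+I_r).$$

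Define

$$\chi_c=(\psi(x_c)-t_c)\mathbf 1_{\Omega_c},\qquad\bar\chi_c=\mathbb E[\chi_c\mid\mathcal H_c,M^r].$$

Apply Lemma 1 conditionally on $\mathcal H_c$, use (8), and sum over $c$. The result is

$$J:=\sum_c\mathbb E\bar\chi_c^2\lesssim m^2(1+B/d+I_r). \tag{9}$$

**Step 3: from coordinates to the test vector.** Let $t'=\psi(x)-\chi$. Its $c$-th entry is $t_c$ on $\Omega_c$, where $|t_c|\le2$ by (8). Otherwise it is $\psi(x_c)$. Thus $\|t'\|_\infty\le\Psi$ always, and $t'=t$ on an overwhelming event. By Lemma 3(c),

$$\mathbb E\|\Pi_{r+1}t'\|^2\lesssim1. \tag{10}$$

Put $\Gamma=\Pi_{r+1}T^\top T\Pi_{r+1}$, so that $0\preceq\Gamma\preceq I$. Define

$$V=\mathbb E\,\psi(x)^\top\Gamma\psi(x)=\mathbb E\|Tv_{r+1}\|^2,\qquad V_0=\mathbb E\operatorname{tr}\Gamma\le\mathbb E\|T\|_F^2,$$

and let $W_c=\sum_{c'\ne c}\Gamma_{cc'}\psi(x_{c'})$. Then

$$V=\mathbb E\,t'^\top\Gamma\psi(x)+\sum_c\mathbb E[\chi_c\Gamma_{cc}\psi(x_c)]+\sum_c\mathbb E[\chi_cW_c].$$

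The first term is $\tilde O(\sqrt V)$ by (10) and Cauchy–Schwarz. The second is $\tilde O(V_0)$.

For the third, Step 1 shows that $W_c\mathbf 1_{\Omega_c}$ is measurable with respect to $(\mathcal H_c,M^r)$. We may therefore replace $\chi_c$ by $\bar\chi_c$. Since $\Gamma^2\preceq\Gamma$ and $0\le\Gamma_{cc}\le1$,

$$\mathbb E\sum_cW_c^2\le2V+2\Psi^2V_0.$$

The third term is thus $\tilde O\big(\sqrt{J(V+V_0)}\big)$.

Altogether, $V\lesssim\sqrt V+V_0+\sqrt{J(V+V_0)}$. Since $V$ is finite, this implies $V\lesssim1+V_0+J$. Now apply (9). □

### B.2 Proof of Theorem 1

Let $r<R$. By Lemma 2(a), Lemma 4 applies to

$$T=\frac{\tilde S_j^{r+1}}{4\sqrt d}\,\mathbf 1\{\|\tilde S_j^{r+1}\|\le4\sqrt d\}.$$

Lemma 2(b) gives $\mathbb E\|T\|_F^2\le B/d$. The vector $v_{r+1}$ is a function of $(A,s)$. Hence Jensen's inequality and Lemma 2(c) give

$$\frac1d\mathbb E\|S_j^{r+1}v_{r+1}\|^2\le\frac1d\mathbb E\|\tilde S_j^{r+1}v_{r+1}\|^2\le16\,\mathbb E\|Tv_{r+1}\|^2+2\Psi^2 .$$

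Consequently $U_r:=1+B/d+I_r$ satisfies $U_{r+1}\lesssim m^2U_r$, with $U_0=1+B/d$.

Let $\hat w_{R+1}$ be the block of the output that contains layer $R+1$. Apply Lemma 4 with $r=R$, $j=1$ and $T=\hat w_{R+1}^\top/\|\hat w_{R+1}\|$, taking $T=0$ if the block vanishes. For an absolute constant $K'$ independent of $K_0$,

$$\mathbb E(Tv_{R+1})^2\le(m^2\ell^{K'})^{R+1}(1+B/d). \tag{11}$$

Suppose that $\|\hat w-w^*\|\le a^{R+1}\ell^{-8}\sqrt d$ and that Lemma 3(a) holds. Then $\|\hat w_{R+1}\|\le4\sqrt d$, and

$$\langle\hat w_{R+1},v_{R+1}\rangle\ge a^{R+1}d\Big(\frac34-\frac{\sqrt2}\ell\Big)\ge\frac{a^{R+1}d}2 .$$

So $(Tv_{R+1})^2\ge a^{2(R+1)}d/64$. By (11), Markov's inequality and (3), this has probability at most

$$64\,(m^2\gamma\ell^{K'+18})^{R+1}\frac{B+d}{d^2}\le64\,\ell^{K'+18-K_0}$$

when $K_0\ge K'+18$. Adding the failure probability of Lemma 3(a) gives at most $0.05$ for large $K_0$. □

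### B.3 Proof of Theorem 2

**The prior.** Let $d=c_1k$ for a large absolute integer $c_1$, and take

$$\alpha=\frac k{4d(R+2)},\qquad\gamma=2048n.$$

For large $K_1$ we have $p\ge4d$, and (4) implies (3). Then (6) gives $\alpha\ge\ell^{-2}$.

With probability at least $0.99$, the pair $(A,s)$ has three properties:

* $\|w^*\|_0\le k$. This follows from a Chernoff bound, since the layers have $k/2$ nonzero entries in expectation.
* $\|A\|\le4\sqrt d$.
* $\|Ax\|\ge\frac34\sqrt d\|x\|$ for all $3k$-sparse $x$. This restricted isometry bound fails with probability $e^{-\Omega(d)}$ once $d$ exceeds a constant times $k\log(4d/k)$ (Baraniuk et al., 2008).

Call such a pair *good*. Put $\bar w=w^*/(4\sqrt d)$ and $\bar y=A\bar w/\sqrt d=y/(4d)$. Then $\|\bar w\|\le1$.

**The losses.** Let $E$ and $E'$ be independent standard Gaussian $d\times4d$ matrices, each conditioned to have norm at most $4\sqrt d$. Define

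$$X=\frac{A+E/32}{\sqrt d},\qquad X'=\frac{A+E'/32}{\sqrt d},\qquad f(w)=\tfrac12\langle Xw-\bar y,\,X'w-\bar y\rangle .$$

On the remaining $p-4d$ coordinates, add half the squared norm to $f$ and extend $\bar w$ by zero. These coordinates do not affect the checks below.

The population risk $\frac12\|Aw/\sqrt d-\bar y\|^2$ is convex. For a good pair, $\|\nabla^2f\|\le(33/8)^2\le18$. If $x$ is a $3k$-sparse unit vector and $\sigma=\|Ax\|/\sqrt d\ge3/4$, then

$$x^\top\nabla^2f\,x=\langle Xx,X'x\rangle\ge\sigma^2-\frac\sigma4-\frac1{64}\ge\frac13 .$$

The gradient at the target is

$$\nabla f(\bar w)=\frac{X^\top E'\bar w+X'^\top E\bar w}{64\sqrt d}.$$

By Anderson's inequality, translating a symmetric convex set does not increase its standard Gaussian measure. Hence $\mathbb Ee^{\langle t,E\rangle}\le e^{\|t\|_F^2/2}$, and the same holds for $E'$. Conditioning on one matrix at a time, each coordinate of each term in the numerator is sub-Gaussian with variance proxy at most 18. By Cauchy–Schwarz, their sum has variance proxy at most 72. Since $72/(4096d)\le1/k$, every good pair defines a member of $\mathcal P$.

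**Simulation.** First omit the conditioning on $E$ and $E'$. A machine's $n$ losses are then built from $\bar y$ and $2n$ Gaussian matrices with mean $A$ and entry variance $1/1024$. The average of these matrices is sufficient for $A$ and has the law of $Y_j/\sqrt\gamma$. So machine $j$ can generate its losses from (2) and private randomness.

Restoring the conditioning changes the joint law of the data by at most $4mne^{-d/2}\le0.01$ in total variation. By Theorem 1, for some good pair the event

$$\|\hat w-\bar w\|\le a^{R+1}\ell^{-8}/4$$

has probability at most $0.05/0.99+0.01<0.1$. For large $K_1$, this threshold is at least the right side of (5). □

### B.4 Proof of Corollary 1

Use the prior of Appendix B.3 with $\gamma=8(1+n/d)$, and let $\Sigma=A^\top A/d$. Pad $\Sigma$ with an identity block if $p>4d$. Good pairs satisfy the stated conditions.

Machine $j$ draws standard Gaussian matrices $Z\in\mathbb R^{n\times d}$ and $E\in\mathbb R^{n\times4d}$. Except with probability $2e^{-d/2}$, we have $\|Z\|^2\le(\sqrt n+2\sqrt d)^2\le\gamma d$. The machine then forms

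$$\frac{ZY_j}{\sqrt{\gamma d}}+\Big(I-\frac{ZZ^\top}{\gamma d}\Big)^{1/2}E .$$

Given $Z$, this is $ZA/\sqrt d$ plus a standard Gaussian matrix. The responses are $Z\bar y$ plus standard Gaussian noise, and the padded coordinates are generated privately. This simulates all the data within total variation $2me^{-d/2}$. Theorem 1 now applies as in Appendix B.3, after enlarging $K_1$ if necessary. □

## C Proofs for Section 4

### C.1 Proof of Theorem 3

Write $H_j=\nabla^2F_j$, $\bar H=\mathbb E\nabla^2f$ and $\varepsilon=\varepsilon_{\rm stat}$. By the matrix Hoeffding inequality (Tropp, 2012), an average of $n'$ sample Hessians is within $O(L\sqrt{\log(p/\delta)/n'})$ of $\bar H$ with probability at least $1-\delta$. Combining this with sub-Gaussian tail bounds, we have with probability at least $0.95$

$$\max_j\big(\|H_j-\bar H\|+\sqrt k\|\nabla F_j(\bar w)\|_\infty\big)=O\Big(\sqrt{\frac{\log(mp)}n}\Big),\qquad\sqrt k\|\nabla F(\bar w)\|_\infty=O(\varepsilon).$$

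If $m\ge2t_0$, we also include in this event the bound

$$\|\nabla^2\tilde F-\bar H\|+\sqrt k\|\nabla\tilde F(\bar w)\|_\infty=O(\varepsilon).$$

For large $C$, on this event every $H_j$ satisfies $\rho^{\min}_{2k}(H_j)\ge\mu/2$.

The objective minimized by $w=\mathrm{Solve}_j(u,g)$ has gradient $g-H_j(u-\bar w)$ at $\bar w$. Suppose this gradient equals $z_1+z_2$. Comparing the objective at $w$ and at $\bar w$ gives

$$\|w-\bar w\|\le\frac4\mu\big(\sqrt{2k}\|z_1\|_\infty+\|z_2\|\big). \tag{12}$$

**(a)** Let $e_t=\max_j\|w_j^{(t)}-\bar w\|$ and $\theta=\sqrt{C\log(mp)/n}\le1/2$. The argument for (12), with $z_1=\nabla F_j(\bar w)$, gives $e_0\le\theta$. In round $t$,

$$g-H_j(u-\bar w)=\nabla F(\bar w)+\frac1m\sum_i(H_i-H_j)(w_i^{(t-1)}-\bar w).$$

By (12), $e_t\le\theta e_{t-1}+O(\varepsilon)$. Hence $e_R\le\theta^{R+1}+O(\varepsilon)$.

**(b)** If $m<2t_0$, then $m$ is bounded by an absolute constant, and the local minimizer has error $O(\varepsilon)$.

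Otherwise put $\Delta_t=w^{(t)}-\bar w$. In iteration $t$, the gradient at $\bar w$ is

$$\nabla\tilde F(\bar w)+(\nabla^2\tilde F-H_t)\Delta_{t-1}.$$

By (12), $\|\Delta_t\|\le\frac12\|\Delta_{t-1}\|+O(\varepsilon)$, so all errors are $O(1)$. Let $\eta_t=\|(H_t-\bar H)\Delta_{t-1}\|/\|\Delta_{t-1}\|$, with $0/0=0$. A second use of (12) gives

$$\|\Delta_t\|\le12\eta_t\|\Delta_{t-1}\|+C'\varepsilon$$

on the event above, for an absolute constant $C'$.

Define $\bar e_0=1$ and $\bar e_t=12\eta_t\bar e_{t-1}+C'\varepsilon$ on the whole probability space. Machine $t$'s data are independent of $(\Delta_{t-1},\bar e_{t-1})$. A variance computation therefore gives $\mathbb E[\eta_t\mid\Delta_{t-1},\bar e_{t-1}]\le L/\sqrt n$. For large $C$ we have $12L/\sqrt n\le n^{-1/4}\le1/2$, so

$$\mathbb E\bar e_{t_0}\le n^{-t_0/4}+2C'\varepsilon=O(\varepsilon).$$

Markov's inequality proves the error bound. The algorithm uses $2t_0$ rounds.

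**Message length.** On the event above, all transmitted entries are $O(1)$. Clip them at a large constant and round them to multiples of $1/(mnp)$. This preserves sparsity and the independence used in (b). It adds $O(\varepsilon)$ to each recursion and costs $O(\log(mnp))$ bits per entry. □

### C.2 Proof of Corollary 2

Put $\varrho=\log m/\log n\ge1$, and note that $\log k\le n\le m$. For $R\le2\varrho$ and large $K$,

$$(m^2n\log^{K_1}k)^{R+1}\le m^{3(3+K_1)\varrho}\le k^{0.05}.$$

So (4) holds with $B=k^{1.9}$. By Theorem 2, either $R^*>2\varrho$ or

$$(n\log^{K_1}k)^{R^*+1}\ge\frac{mn}{4C^2\log p}\ge m .$$

In both cases,

$$R^*+1\ge\frac{\log m}{\log n+K_1\log\log k}\ge\frac{\varrho}{1+K_1}. \tag{13}$$

Over $O(\log m)$ rounds, either algorithm sends $O(mp\log(mnp)\log m)\le k^{1.9}$ bits, because $m\le k^{1/K}$ and $p\le k^{3/2}$. Theorem 3(b) therefore gives $R^*=O(\varrho)$. Theorem 3(a) gives

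$$R^*\le\frac{\log(mn)}{\log n-\log(C\log(mp))}.$$

Under the two additional assumptions, this bound and the first bound in (13) are both $(1+o(1))\varrho$. □
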